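\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\norm}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\ui}[1]{\lvert\!\lvert\!\lvert#1\rvert\!\rvert\!\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\rise}[2]{(#1)^{\overline{#2}}}
\newcommand{\ex}{\operatorname{ex}}

\title{Matrix AM--GM for Orthogonal Projections:\\
Sharp Subleading Asymptotics and a Critical Product Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
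We determine how far the expected-norm matrix arithmetic--geometric mean
inequality can fail for orthogonal projections of unrestricted dimension and
rank. For $n$ projections and products of length $n$, the infimum of the ratio
of the with-replacement to the without-replacement mean operator norm is
$\exp\bigl(-n+2\sqrt n+\Theta(n^{1/4})\bigr)$. For products of length $m$, the
infimum is asymptotic to the probability that each sampled label occupies a
single run if and only if $(n-m)/n^{2/3}\to\infty$. We also find the optimal
$1/n$ coefficient at every fixed length $m\ge4$. The lower bounds hold in every
unitarily invariant norm. The main one combines a random reordering of
projections with Jensen's formula to show that products whose transition graphs
contain cycles cannot be suppressed without cost. The matching operator-norm
examples come from a path whose end vertices are repeated.
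\end{abstract}

\section{Introduction}

Let $P_1,\ldots,P_n$ be orthogonal projections and let $1\le m\le n$. Write
$W_{n,m}$ for the mean of $\norm{P_{i_1}\cdots P_{i_m}}$ under uniform sampling
with replacement, and $D_{n,m}$ for the mean under uniform sampling without
replacement. The expected-norm AM--GM inequality $W_{n,m}\ge D_{n,m}$ was
proposed for all positive semidefinite matrices. Projections are a central
case. They are the error operators of the Kaczmarz method, which motivated the
inequality, and they supply the counterexamples of De Sa~\cite{desa} and
Liu~\cite{liu}. We study the optimal coefficient
\[
 \cP_{n,m}=\inf W_{n,m}/D_{n,m}
\]
over all projection families with $D_{n,m}>0$, in all dimensions.

Liu's results give
\[
 \frac{n!}{n^n}\le\cP_{n,n}\le\frac{n!}{n^n}\,e^{4\sqrt{n-1}},
\]
and the subleading asymptotics of the optimal coefficient is posed as an open
question in~\cite{liu}. For projections, we show that both bounds can be
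improved and that
\begin{equation}
 \cP_{n,n}=\exp\bigl(-n+2\sqrt n+\Theta(n^{1/4})\bigr)
 \label{eq:headline}
\end{equation}
(Corollary~\ref{cor:full}).

The first two terms have a simple source. Applying a projection twice in a row
costs nothing. Hence $\cP_{n,m}\ge h_{n,m}$, where $h_{n,m}$ is the probability
that every label seen in $m$ independent draws occupies one run of consecutive
positions. To approach this bound, a family must do two things. Its products
must lose almost no norm in their first and last few factors, and products that
return to an earlier label must mostly vanish. These requirements conflict. If
a sequence of projections nearly preserves the length of a vector, then the
sequence can be reordered so that it runs forward, returns to an earlier label,
and runs forward again, with little effect on that vector. For $m=n$, the best
compromise costs a factor $\exp(\Theta(n^{1/4}))$.

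The same analysis covers all product lengths. Put
$\xi=n/(n-m+\sqrt n)^{3/2}$. As $n\to\infty$, we prove that
\[
 \log\frac{\cP_{n,m}}{h_{n,m}}=\Theta(\xi)\quad
 \text{if $\xi$ is bounded away from $0$},\qquad
 \frac{\cP_{n,m}}{h_{n,m}}\to1\quad\text{if }\xi\to0
\]
(Theorems~\ref{thm:match} and~\ref{thm:critical}). The behavior therefore
changes when about $n^{2/3}$ draws remain before a full pass. Our lower bounds
hold for every unitarily invariant norm. They use idempotence and are not
claimed for general positive semidefinite matrices. Our upper bounds concern
the operator norm.

Section~\ref{sec:construction} gives the construction and counts its nonzero
products. Section~\ref{sec:bounds} proves the lower bound and its sharpness.
Sections~\ref{sec:fixed} and~\ref{sec:critical} treat fixed length and the
critical length.

\section{Related work}

The expected-norm inequality is Duchi's variant~\cite{duchi} of a conjecture of
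Recht and R\'e~\cite{recht}, in which the norm is taken after averaging. Lai and
Lim~\cite{lai} disproved the latter. Israel, Krahmer, and Ward~\cite{israel}
proved Duchi's inequality for $m\le3$. De Sa~\cite{desa} refuted it for
$n=m=6$, using a direct sum over relabelings; see also~\cite{four} on the
four-matrix case.

The closest work is Liu's~\cite{liu}. It combines such direct sums with vectors
whose Gram matrix is supported on a path, and it identifies the leading rate
$e^{-n}$. We use both devices. The count of words with one run per label also
appears there, in Lemma~7.1. That lemma shows that Liu's family has ratio at
least $\exp(-n+2\sqrt{2n}-O(\log n))$ at every overlap $\rho\le1/2$, so
\eqref{eq:headline} requires a different family. The new ingredients here are
the repeated end vertices, the count of products that survive them, and the
lower bound beyond $h_{n,m}$. Classical tools are credited where they are used.

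\section{Problem formulation and preliminaries}

\subsection{Norms and sampling means}

An orthogonal projection satisfies $P=P^2=P^*$. The lower bounds allow complex
matrices and the examples are real, so the results hold over either field. Let
$\ui\cdot$ be a unitarily invariant norm on complex matrices. It satisfies
$\ui{AXB}\le\norm A\,\ui X\,\norm B$. For a \emph{word}
$w=(i_1,\ldots,i_k)$ with labels in $[n]=\{1,\ldots,n\}$, put
$P_w=P_{i_1}\cdots P_{i_k}$. With $(n)_m=n(n-1)\cdots(n-m+1)$, define
\[
 W_{n,m}=\frac1{n^m}\sum_{w\in[n]^m}\ui{P_w},\qquad
 D_{n,m}=\frac1{(n)_m}\sum_{\substack{w\in[n]^m\\ \text{distinct labels}}}\ui{P_w},
 \qquad R_{n,m}=\frac{W_{n,m}}{D_{n,m}}.
\]
We always assume $D_{n,m}>0$. The coefficient $\cP_{n,m}$ is the infimum of
$R_{n,m}$ for the operator norm. We use the parameters
\begin{equation}
 p_{n,m}=\frac{(n)_m}{n^m},\qquad \lambda=n-m+\sqrt n,\qquad
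 \mu=\frac n\lambda,\qquad \xi=\frac n{\lambda^{3/2}}.
 \label{eq:parameters}
\end{equation}
Note that $\mu\le\sqrt n$ and $\xi=\mu/\sqrt\lambda=\mu^{3/2}/\sqrt n$. The
letter $C$ denotes an absolute constant that may change from line to line.

\subsection{Patterns and holds}

\begin{definition}
The \emph{pattern} of a word is the partition of its positions into classes of
equal labels. A position is a \emph{repeat} if its label occurs earlier, and a
\emph{hold} if its label equals the preceding one. A pattern without holds is
\emph{reduced}. The \emph{transition graph} of a pattern joins two different
classes when they contain consecutive positions.
\end{definition}

For a pattern $\tau$ with at most $n$ classes, let $f(\tau)$ be the mean of
$\ui{P_w}$ over the words with pattern $\tau$. Let $a_k$ be this mean for $k$
distinct labels. Deleting an end factor cannot decrease the norm, so
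$a_1\ge\cdots\ge a_m=D_{n,m}$. Let $F_{\ell,q}$ be the sum of $f(\tau)$ over
reduced patterns with $m-\ell$ classes and $q$ repeats. Thus
$F_{\ell,0}=a_{m-\ell}$. Write $\rise x\ell=x(x+1)\cdots(x+\ell-1)$, and for
$0\le\ell<m$ set
\begin{equation}
 \omega_\ell=\frac{\binom{m-1}\ell}{\rise{n-m+1}\ell},\qquad
 s_\ell=\frac1{a_m\binom{m-1}\ell}\sum_{q=0}^\ell\binom{m-1}{\ell-q}F_{\ell,q}.
 \label{eq:s}
\end{equation}

\begin{lemma}[Separating the holds]
\label{lem:holds}
Every projection family satisfies $s_\ell\ge a_{m-\ell}/a_m\ge1$ and
\begin{equation}
 R_{n,m}=p_{n,m}\sum_{\ell=0}^{m-1}\omega_\ell s_\ell,\qquad
 h_{n,m}=p_{n,m}\sum_{\ell=0}^{m-1}\omega_\ell.
 \label{eq:decomposition}
\end{equation}
In particular, $R_{n,m}\ge h_{n,m}$.
\end{lemma}

\begin{proof}
Deleting holds does not change a product. A reduced pattern with $m-\ell$
classes and $q$ repeats has length $m-\ell+q$, so it arises from
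$\binom{m-1}{\ell-q}$ patterns of length $m$. Each of these is the pattern of
$(n)_{m-\ell}=(n)_m/\rise{n-m+1}\ell$ words. This gives the first identity.
The words counted by $h_{n,m}$ are those with $q=0$, which gives the second.
The bound on $s_\ell$ keeps only the term $q=0$.
\end{proof}

\section{From thickened paths to matrix products}
\label{sec:construction}

This section concerns the operator norm.

\subsection{Repeating the end vertices}

Fix positive integers $b$ and $K$, put $L=Kb$, and assume $2L<m$. Take the path
with vertices $1,\ldots,N$, where $N=m-2L+2K$. Its first $K$ and last $K$
vertices are \emph{heavy} and carry $b$ \emph{slots} each. The other vertices
are \emph{light} and carry one slot each. Number the slots $1,\ldots,m$.

Let $u_j=(\mathbf e_j+\mathbf e_{j+1})/\sqrt2\in\mathbb R^{N+1}$. Adjacent
vertices have inner product $1/2$, and other pairs of different vertices are
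orthogonal. Set $Q_i=u_ju_j^\top$ if slot $i$ lies at vertex $j$, and $Q_i=0$
for $m<i\le n$. Our projections are
\begin{equation}
 B_i=\bigoplus_{\sigma\in\mathfrak S_n}Q_{\sigma(i)},\qquad i\in[n].
 \label{eq:blocks}
\end{equation}

A \emph{realization} of a pattern assigns different slots to its classes so
that consecutive positions lie at equal or adjacent vertices. It traces a walk
on the path, and a change of vertex is a \emph{move}. A pattern \emph{survives}
if it has a realization. For each surviving pattern $\tau$, fix a realization
with the fewest moves. Let $\ex(\tau)$ count its moves along edges that it has
already used.

\begin{lemma}
\label{lem:norm}
For the family~\eqref{eq:blocks}, $a_m=2^{-(N-1)}$, and $f(\tau)=0$ unless
$\tau$ survives. If $\tau$ survives and has $m-\ell$ classes, then
\[
 \frac{f(\tau)}{a_m}\le
 \begin{cases}2^{K-1-\ex(\tau)},&\ell<L,\\ 2^{\ell-\ex(\tau)},&\ell\ge L.\end{cases}
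\]
\end{lemma}

\begin{proof}
The nonzero blocks of $B_w$ come from realizations, and every realization
occurs in some block. The block has norm $2^{-k}$ if there are $k$ moves, and
$\norm{B_w}$ is the largest block norm. A word with $m$ distinct labels fills
every slot. It needs $N-1$ moves, and this number suffices.

If the chosen walk for $\tau$ misses $j$ vertices, it makes $N-1-j+\ex(\tau)$
moves. The missed vertices carry at most $\ell$ slots, so $j\le\ell$. They form
an initial and a final segment of the path. If $\ell<L$, they are therefore all
heavy, and $jb\le\ell<Kb$.
\end{proof}

\subsection{Counting short patterns}

Recording the time of every move would lose a logarithm in the exponent. The
next lemma avoids this loss by recording only a coarse description of the walk.

\begin{lemma}
\label{lem:short}
Partition the slots into groups indexed by integers, each with at most $b$
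slots. Consider slot sequences of length $M$ in which consecutive group indices
differ by at most one. Let $\mathcal N(M,q,v)$ count the patterns of such
sequences with $q$ repeats and $v$ changes of group. Then
\[
 \sum_{v\ge0}2^{-v}\mathcal N(M,q,v)\le e^{C(1+M/b)}(60b^2)^q.
\]
\end{lemma}

\begin{proof}
Cut the positions into $J=\lceil M/b\rceil$ consecutive pieces of length at
most $b$. Let $g_j$ be the group at the start of piece $j$, and let $v_j$ count
the changes of group at steps starting in that piece. The groups visited in
piece $j$ lie in $I_j=[g_j-v_j,g_j+v_j]$. Record the numbers $v_j$ and
$g_j-g_1$. Since $|g_{j+1}-g_j|\le v_j$, the number of records with
$\sum_jv_j=v$ is at most
\[
 \sum_{v_1+\cdots+v_J=v}\ \prod_j(2v_j+1)
 \le e^{v/10}\Bigl(\sum_{k\ge0}(2k+1)e^{-k/10}\Bigr)^J\le e^{v/10+CJ}.
\]

Fix a record. Reveal the pattern one position at a time, taking the pieces in
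a fixed order of nondecreasing $v_j$. A position in piece $j$ either opens a
new class or joins a revealed class. In the second case, that class contains a
revealed position from a piece $i$ with $I_i\cap I_j\ne\emptyset$. The list of
such classes is determined by the record and the partial pattern. Since
$v_i\le v_j$, each such $I_i$ lies in $[g_j-3v_j,g_j+3v_j]$. In any slot
sequence consistent with this information, the listed classes occupy different
slots in these groups. Hence the list has at most $(6v_j+1)b$ members.

Exactly $q$ positions join revealed classes, whatever the order of revelation.
Give each such choice weight $z=1/(60b^2)$. The number of patterns with this
record and $q$ repeats is then at most
\[
 z^{-q}\prod_j\bigl(1+z(6v_j+1)b\bigr)^b\le(60b^2)^qe^{v/10+J}.
\]
Multiply the two bounds and sum over $v$, using $e^{1/5}<2$.
\end{proof}

\subsection{Counting all surviving patterns}

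\begin{proposition}
\label{prop:count}
There is an absolute constant $C_0\ge1$ with the following property. Put
\[
 \beta=C_0b^2,\qquad \Lambda=\exp\bigl(C_0(K+m/b^4)\bigr).
\]
For $T\le m$ and $q\ge1$, the surviving reduced patterns of length $T$ with $q$
repeats satisfy $\sum_\tau2^{-\ex(\tau)}\le\Lambda\beta^q$.
\end{proposition}

\begin{proof}
Let $M=2L+2q+3$. Then $1+M/b\le C(K+q)$, so factors $e^{C(1+M/b)}$ can be
absorbed into $\Lambda\beta^q$.

Make each heavy vertex a group. Divide the light vertices into consecutive
groups of size $b$, the last possibly smaller. During $k$ consecutive
positions, a walk meets at most $2K+k/b+2$ groups. This also bounds the number
of its changes of group that use an edge for the first time. Every other change
of group is counted by $\ex(\tau)$. If $T\le3M$, the number $v$ of changes of
group is thus at most $\ex(\tau)+C(K+q)$, and Lemma~\ref{lem:short} finishes
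the proof.

Assume $T>3M$. Call the first $M$ and the last $M$ positions the two
\emph{ends}, and the remaining positions the \emph{middle}. Call a vertex $j$
\emph{inner} if $K+3\le j\le N-K-2$, and \emph{outer} otherwise. All vertices
within distance two of an inner vertex are light. Since $m>3M$, the vertices
$K+1,\ldots,K+q+3$ are light. We need two facts about the chosen walk. By
symmetry, it suffices to check them for outer vertices on the left.

\emph{(a) No middle position lies at an outer vertex.} Suppose position $t$
lies at a vertex at most $K+2$. The walk cannot reach $K+q+3$ both before and
after $t$, since this would repeat the $q+1$ light vertices $K+3,\ldots,K+q+3$.
So either the part ending at $t$ or the part starting at $t$ uses at most
$L+q+2$ slots. That part has length at most $L+2q+2\le M$.

\emph{(b) No outer vertex occurs in both ends.} Between two visits to a vertex
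at most $K+2$, the walk cannot reach $K+q+4$, for the same reason. That part of
the walk thus has length at most $L+2q+3\le M$, which is shorter than the
middle.

Let $\tau_1,\tau_2$ be the patterns of the two ends. Let $q_1,q_2$ be their
numbers of repeats and $v_1,v_2$ their numbers of changes of group. As above,
\begin{equation}
 v_1+v_2\le\ex(\tau)+C(K+q).
 \label{eq:changes}
\end{equation}
Let $X$ be the set of repeats of $\tau$ that are not repeats within $\tau_1$ or
within $\tau_2$. It has $q_3=q-q_1-q_2$ elements and contains all middle
repeats. By (a) and (b), each $t\in X$ lies at an inner vertex. Position $t-1$
lies at an adjacent vertex, since $\tau$ is reduced. Both vertices have been
visited by time $t-1$, so the edge between them has been used. Consequently,
in the transition graph of the first $t-1$ positions, the class of $t$ is one
of the at most two neighbors of the class of $t-1$. We can therefore
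reconstruct $\tau$ from $\tau_1$, $\tau_2$, $X$, and $q_3$ binary choices.

It remains to count the sets $X$. Suppose $t\in X$ and $M+1<t<T-M$. We claim
that $t-1\in X$ or $t+1\in X$. Otherwise, these two positions are first visits
to the two neighbors of the vertex at $t$. Before time $t-1$, the walk has then
visited that vertex but neither neighbor, so it has never moved. As $\tau$ is
reduced and the vertex is light, this forces $t=3$, a contradiction.

Thus the maximal runs of consecutive elements of $X$ have length at least two,
except for singletons in a fixed set of $2M+2$ positions. Specify each run by
its starting point and length, and weight each element by $z=1/(2b^2)$. The
number of possible sets of size $q_3$ is at most
\[
 z^{-q_3}(1+z)^{2M+2}\Bigl(1+\frac{z^2}{1-z}\Bigr)^m
 \le(2b^2)^{q_3}\exp\Bigl(\frac{M+1}{b^2}+\frac m{b^4}\Bigr).
\]
Apply Lemma~\ref{lem:short} to both ends and use~\eqref{eq:changes}. This gives
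\[
 \sum_\tau2^{-\ex(\tau)}\le e^{C(K+q)+m/b^4}
 \sum_{q_1+q_2+q_3=q}(60b^2)^{q_1+q_2}(4b^2)^{q_3}.
\]
The last sum has at most $4^q$ terms, which proves the proposition.
\end{proof}

\begin{theorem}[Ratio bound for the thickened path]
\label{thm:upper}
Put $\eta=2L\beta/m$, and suppose that
\begin{equation}
 64\mu\le L\le m/4,\qquad \beta\le\lambda/(8e),\qquad \eta\le1/2.
 \label{eq:conditions}
\end{equation}
Then the family~\eqref{eq:blocks} satisfies
\[
 \frac{R_{n,m}}{h_{n,m}}\le2^{K-1}(1+2\Lambda\eta)+2\Lambda\,2^{-L/2}.
\]
\end{theorem}

\begin{proof}
For $\ell<L$, we have
$\binom{m-1}{\ell-q}/\binom{m-1}\ell\le(\ell/(m-\ell))^q\le(2L/m)^q$.
Lemma~\ref{lem:norm} and Proposition~\ref{prop:count} give
\[
 s_\ell\le2^{K-1}\Bigl(1+\Lambda\sum_{q\ge1}\eta^q\Bigr)\le2^{K-1}(1+2\Lambda\eta).
\]

Now let $\ell\ge L$. Either $n-m\ge\sqrt n$ or $\mu\ge\sqrt n/2$, and in both
cases $n-m+\ell\ge\lambda/2$. Since $n-m+j\ge(j/\ell)(n-m+\ell)$ for
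$j\le\ell$, it follows that $\rise{n-m+1}\ell\ge(\lambda/(2e))^\ell$. With
$\theta=\lambda/(8e)\ge\beta$, we also have
\[
 \sum_{q=0}^\ell\binom{m-1}{\ell-q}\beta^q
 \le\theta^\ell(1+1/\theta)^{m-1}\le\theta^\ell e^{8e\mu}.
\]
Hence
$\omega_\ell s_\ell\le\Lambda\,2^\ell\theta^\ell e^{8e\mu}(2e/\lambda)^\ell
=\Lambda e^{8e\mu}2^{-\ell}$. Because $L\ge64\mu$ and $32\log2>8e$, these
terms sum to at most $2\Lambda2^{-L/2}$. Substitute both estimates
into~\eqref{eq:decomposition} and use $\sum_\ell\omega_\ell\ge1$.
\end{proof}

\section{A lower bound for all projections and its sharpness}
\label{sec:bounds}

We return to arbitrary projections and an arbitrary unitarily invariant norm.
Vector norms are Euclidean.

\subsection{Random thinning}

Deleting prescribed factors from a product of projections can move its output
a long way, even when the original product loses little norm. Deleting factors
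at random is more stable.

\begin{lemma}
\label{lem:thin}
Let $x_t=P_tx_{t-1}$ for $1\le t\le k$. Form $U$ from $P_k\cdots P_1$ by
keeping each factor independently with probability $1/3$. Then
\[
 \E\,\bigl|\ip{Ux_0-x_k}{x_k}\bigr|\le5\bigl(\|x_0\|^2-\|x_k\|^2\bigr).
\]
\end{lemma}

\begin{proof}
Put $d_t=x_{t-1}-x_t=(I-P_t)x_{t-1}$. By Pythagoras' theorem,
$\mathcal E:=\sum_t\|d_t\|^2=\|x_0\|^2-\|x_k\|^2$. Let $x_t+z_t$ be the state
of the thinned product after step $t$, so that $z_0=0$. Put
$y_t=(I-P_t)z_{t-1}$. If $P_t$ is kept, then $z_t=z_{t-1}-y_t$. Otherwise
$z_t=z_{t-1}+d_t$. Since $\ip{z_{t-1}}{d_t}=\ip{y_t}{d_t}$,
\[
 \E\|z_t\|^2-\E\|z_{t-1}\|^2
 =\E\Bigl[-\tfrac13\|y_t\|^2+\tfrac43\operatorname{Re}\ip{y_t}{d_t}
          +\tfrac23\|d_t\|^2\Bigr].
\]
Let $\mathcal Y=\sum_t\E\|y_t\|^2$. Summing over $t$ and applying
Cauchy--Schwarz gives
$0\le-\mathcal Y+4\sqrt{\mathcal Y\mathcal E}+2\mathcal E$. Hence
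$\sqrt{\mathcal Y}\le5\sqrt{\mathcal E}$.

Both $y_t$ and $d_t$ are orthogonal to $x_t$. In either case, therefore,
\[
 \ip{z_t}{x_t}=\ip{z_{t-1}}{x_t}=\ip{z_{t-1}}{x_{t-1}}-\ip{y_t}{d_t}.
\]
It follows that
$\E|\ip{z_k}{x_k}|\le\sqrt{\mathcal Y\mathcal E}\le5\mathcal E$.
\end{proof}

To combine several thinnings, we use the nonisotropic distance
$\delta(x,y)=|1-\ip xy|^{1/2}$ on the closed unit ball. Its triangle inequality
is classical~\cite[Section~5.1]{rudin}, and we recall a proof. Write
\[
 1-\ip xz=(1-\ip xy)+(1-\ip yz)-\bigl[\ip{x-y}{z-y}+1-\|y\|^2\bigr].
\]
We have $\|x-y\|^2+1-\|y\|^2\le2\delta(x,y)^2$, and similarly for $z$. By
Cauchy--Schwarz, the bracket has modulus at most $2\delta(x,y)\delta(y,z)$.
Thus $\delta(x,z)\le\delta(x,y)+\delta(y,z)$. Since
$\delta(Ax,y)=\delta(x,A^*y)$, induction gives
\begin{equation}
 \delta(A_k\cdots A_1c_0,c_k)\le\sum_{i=1}^k\delta(A_ic_{i-1},c_i)
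 \label{eq:chain}
\end{equation}
for contractions $A_i$ and vectors $c_i$ in the unit ball.

\subsection{Inserting a return to an earlier label}

\begin{lemma}
\label{lem:window}
For every $r\ge1$, there is a random word $\mathsf w$ of length $2r+1$ that
uses exactly the labels in $[2r]$, has no hold, and has the following
properties.
\begin{enumerate}
\item[(i)] Any given pair of positions carries the repeated label with
probability at most $3/r^2$.
\item[(ii)] For all orthogonal projections $P_1,\ldots,P_{2r}$, the matrices
$V=P_{2r}\cdots P_1$ and $\widetilde V=\E P_{\mathsf w}$ satisfy
\[
 \norm{(1-\zeta)V+\zeta\widetilde V}\le1
 \qquad\text{for all complex }|\zeta|\le1/400.
\]
\end{enumerate}
\end{lemma}

Property (ii) is a form of Shmul'yan's domination relation for
contractions~\cite{shmulyan}. What matters here is that the radius does not
depend on $r$.

\begin{proof}
Choose $s$ and $k$ independently and uniformly from $[r]$. Color the labels
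$s+1,\ldots,s+k$ independently and uniformly with colors $1,2,3$. Form $U_i$
from $P_{s+k}\cdots P_{s+1}$ by keeping the factors of color $i$. Consider
\begin{equation}
 V'=(P_{2r}\cdots P_{s+k+1})\;U_3\;P_s\;U_2^*\;U_1\;(P_s\cdots P_1).
 \label{eq:loop}
\end{equation}
Let $j$ be the number of labels of color $1$ or $2$. Define $\mathsf w$ as the
sequence of subscripts in~\eqref{eq:loop}, conditioned on $j\ge1$. This event
has probability at least $2/3$ and excludes a hold.

Counted from the right, the repeated label occupies positions $s$ and $s+j+1$.
Before conditioning, any given value of $(s,j)$ has probability at most
\[
 \frac1{r^2}\sum_{k\ge j}\binom kj\Bigl(\frac23\Bigr)^j\Bigl(\frac13\Bigr)^{k-j}
 =\frac3{2r^2}.
\]
Conditioning multiplies this by at most $3/2$, which proves (i).

For (ii), take a unit vector $x_0$. Put $x_t=P_tx_{t-1}$ and
$\mathcal E=1-\|x_{2r}\|^2$. Then $1-\|x_t\|^2\le\mathcal E$ for all $t$. Fix
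$s$ and $k$, and do not yet condition on $j$. Each $U_i$ is a random thinning,
so Lemma~\ref{lem:thin} gives
\[
 \E\,\delta(U_ix_s,x_{s+k})^2=\E\,\delta(U_i^*x_{s+k},x_s)^2\le6\mathcal E.
\]
Apply~\eqref{eq:chain} to the six factors in~\eqref{eq:loop}, with the vectors
\[
 x_0,\ x_s,\ x_{s+k},\ x_s,\ x_s,\ x_{s+k},\ x_{2r}.
\]
Each of the three nonrandom factors contributes a term whose square is at most
$\mathcal E$. By Cauchy--Schwarz,
$\E\,\delta(V'x_0,x_{2r})^2\le6(3+18)\mathcal E=126\mathcal E$. No independence
between $U_1,U_2,U_3$ is needed. Averaging over $s,k$ and conditioning on
$j\ge1$ now gives
\[
 \bigl|1-\ip{\widetilde Vx_0}{Vx_0}\bigr|\le189\mathcal E.
\]
Thus $\Delta=(\widetilde V-V)x_0$ satisfies
$|\ip\Delta{Vx_0}|\le190\mathcal E$. Since $V$ and $\widetilde V$ are
contractions, it also satisfies $\|\Delta\|^2\le378\mathcal E$. For
$|\zeta|\le1/400$, we conclude that
\[
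 \|Vx_0+\zeta\Delta\|^2
 \le1-\mathcal E+380|\zeta|\mathcal E+378|\zeta|^2\mathcal E\le1.\qedhere
\]
\end{proof}

\subsection{The unavoidable contribution of repeats}

We apply Lemma~\ref{lem:window} in many disjoint windows. Individual products
may still vanish through cancellation. Complex values of $\zeta$ let us bound
their total contribution from below.

\begin{proposition}
\label{prop:lower}
Let $2\le\ell\le m/2$ and $y=\ell^{3/2}/\sqrt m$. For every projection family
and every unitarily invariant norm,
\[
 s_\ell\ge\exp\bigl(10^{-5}\min\{y,y^2\}\bigr).
\]
\end{proposition}

\begin{proof}
Set
\[
 r=\bigl\lfloor\min\{\ell/2,\sqrt{m/\ell}\}\bigr\rfloor\ge1,\qquad
 J=\Bigl\lfloor\frac\ell{2r}\Bigr\rfloor\ge1,\qquad
 \kappa=\frac{r^2\ell}{400m}\le\frac1{400}.
\]
For a uniform injection $\sigma:[m]\to[n]$, factor
\[
 P_{\sigma(m)}\cdots P_{\sigma(1)}=Y\,Z\,V_J\cdots V_1.
\]
Here $Y$ has $\ell$ factors, each window $V_j$ has $2r$ factors, and $Z$ has
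the remaining $m-\ell-2rJ\ge0$ factors. Let $\widetilde V_j$ be the matrix given
by Lemma~\ref{lem:window} for window $j$, and define
\[
 G_\sigma(\zeta)=YZ\,\bigl((1-\zeta)V_J+\zeta\widetilde V_J\bigr)\cdots
                    \bigl((1-\zeta)V_1+\zeta\widetilde V_1\bigr).
\]
Choose a complex linear functional $\varphi_\sigma$ of dual norm at most one
with $\varphi_\sigma(G_\sigma(0))=\ui{G_\sigma(0)}$. The polynomial
$\psi(\zeta)=a_m^{-1}\E_\sigma\varphi_\sigma(G_\sigma(\zeta))$ has $\psi(0)=1$.
We bound it in two ways on the circle $|\zeta|=\kappa$.

First, the window factors are contractions by Lemma~\ref{lem:window}(ii).
Deleting them gives
\begin{equation}
 |\psi(\zeta)|\le a_{m-2rJ}/a_m\le a_{m-\ell}/a_m\le s_\ell.
 \label{eq:first}
\end{equation}

Second, delete $Y$ instead and expand the product. Each term selects a set of
$q$ windows and replaces them by independent copies of $\mathsf w$, also
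independent of $\sigma$. The resulting pattern $\tau$ is reduced, with $m-\ell$
classes and $q$ repeats. For fixed copies of $\mathsf w$, the mean norm over
$\sigma$ is $f(\tau)$.

The pattern determines the selected windows and the repeated pair in each.
Indeed, the rightmost window was selected exactly when the rightmost $2r+1$
positions contain two equal labels, and one continues leftward in the same way.
So each $\tau$ comes from at most one set of windows. By
Lemma~\ref{lem:window}(i), it then has probability at most $(3/r^2)^q$. Hence
\[
 |\psi(\zeta)|\le\frac{|1-\zeta|^J}{a_m}\sum_{q=0}^J
   \Bigl(\frac{3\kappa}{r^2|1-\zeta|}\Bigr)^qF_{\ell,q}
 \le\frac{|1-\zeta|^J}{a_m}\sum_{q=0}^J\Bigl(\frac\ell{2m}\Bigr)^qF_{\ell,q}.
\]
For $q\le J\le\ell/2$,
\[
 \binom{m-1}{\ell-q}\Big/\binom{m-1}\ell
 =\prod_{i=0}^{q-1}\frac{\ell-i}{m-\ell+i}\ge\Bigl(\frac\ell{2m}\Bigr)^q.
\]
Comparison with~\eqref{eq:s} gives
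\begin{equation}
 |\psi(\zeta)|\le|1-\zeta|^Js_\ell.
 \label{eq:second}
\end{equation}

On the third of the circle where $|\arg\zeta|\le\pi/3$, we have
$|1-\zeta|^2\le1-\kappa+\kappa^2\le e^{-\kappa/2}$. Use~\eqref{eq:second} on
this arc and~\eqref{eq:first} elsewhere. As in the classical two-constants
argument, Jensen's formula yields
\[
 0=\log|\psi(0)|\le\frac1{2\pi}\int_0^{2\pi}\log|\psi(\kappa e^{it})|\,dt
 \le\log s_\ell-\frac{\kappa J}{12}.
\]
Finally, $J\ge\ell/(4r)$ and $r\ge\frac14\min\{\ell,\sqrt{m/\ell}\}$, so
\[
 \frac{\kappa J}{12}\ge\frac{r\ell^2}{19200\,m}\ge\frac{\min\{y^2,y\}}{76800}.\qedhere
\]
\end{proof}

\begin{theorem}[Lower bound for projections]
\label{thm:lower}
There is an absolute constant $c>0$ such that, whenever $\lambda\le n/8$, every
projection family with $D_{n,m}>0$ satisfies
\[
 R_{n,m}\ge h_{n,m}\exp\bigl(c\min\{\xi,\xi^2\}\bigr)
\]
in every unitarily invariant norm.
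\end{theorem}

\begin{proof}
The hypothesis gives $\mu\ge8$, $n\ge64$, and $m\ge7n/8$. Put
$\ell_0=\lfloor\mu/4\rfloor$ and $\ell_1=\lfloor m/2\rfloor$, so that
$2\le\ell_0<\ell_1$. Consider
\[
 \frac{\omega_\ell}{\omega_{\ell-1}}=\frac{m-\ell}{\ell(n-m+\ell)}.
\]
For $\ell\le\ell_0$, this is at least $(n/2)/(\mu\lambda/4)=2$. For
$\ell>\ell_1$, it is at most $2/m\le1/2$. The weights outside
$[\ell_0,\ell_1]$ therefore sum to at most $\omega_{\ell_0}+\omega_{\ell_1}$,
and this interval carries at least half of the total weight.

On the interval, $\ell^{3/2}/\sqrt m\ge(\mu/8)^{3/2}/\sqrt n=8^{-3/2}\xi$.
Proposition~\ref{prop:lower} gives $s_\ell\ge e^{x}$ there, with
$x=10^{-5}\min\{\xi,\xi^2\}/512$. Elsewhere $s_\ell\ge1$.
By~\eqref{eq:decomposition}, $R_{n,m}/h_{n,m}\ge(1+e^x)/2\ge e^{x/2}$.
\end{proof}

\subsection{Attaining the lower bound}

\begin{theorem}[Order of the correction]
\label{thm:match}
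For every $\varepsilon>0$, there are positive constants
$c_\varepsilon,C_\varepsilon,n_\varepsilon$ such that
\[
 c_\varepsilon\xi\le\log\frac{\cP_{n,m}}{h_{n,m}}\le C_\varepsilon\xi
\]
whenever $n\ge n_\varepsilon$, $m\le n$, and $\xi\ge\varepsilon$.
\end{theorem}

\begin{proof}
We have $\sqrt n\le\lambda\le(n/\varepsilon)^{2/3}$. For large $n$, this gives
$\lambda\le n/8$ and $m\ge n/2$. The lower bound follows from
Theorem~\ref{thm:lower}.

For the upper bound, fix $0<\gamma\le\varepsilon$ with $520C_0\gamma^2\le1$,
and choose
\[
 b=\lfloor\gamma\sqrt\lambda\rfloor,\qquad K=\lceil64\mu/b\rceil.
\]
For large $n$, we have $\gamma\sqrt\lambda/2\le b\le\xi\sqrt\lambda=\mu$. Hence
$64\mu\le L\le65\mu\le m/4$. Moreover,
$\beta\le C_0\gamma^2\lambda\le\lambda/(8e)$ and
$\eta\le260C_0\gamma^2\le1/2$. Thus~\eqref{eq:conditions} holds, and
Theorem~\ref{thm:upper} gives $\cP_{n,m}/h_{n,m}\le2^{K+1}\Lambda$. Since
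$K\le128\xi/\gamma+1$ and $m/b^4\le16\gamma^{-4}$, the logarithm of this bound
is $O_\varepsilon(\xi)$.
\end{proof}

\begin{corollary}[A full pass]
\label{cor:full}
There are absolute constants $c,C>0$ such that, for all sufficiently large $n$,
\[
 \exp\bigl(-n+2\sqrt n+cn^{1/4}\bigr)\le\cP_{n,n}
 \le\exp\bigl(-n+2\sqrt n+Cn^{1/4}\bigr).
\]
The lower bound also holds for projections in every unitarily invariant norm.
\end{corollary}

\begin{proof}
At $m=n$, we have $\xi=n^{1/4}$ and $\omega_\ell=\binom{n-1}\ell/\ell!$. As
in~\cite{liu},
$\sum_\ell\omega_\ell\le\sum_\ell n^\ell/(\ell!)^2\le e^{2\sqrt n}$. For
$\ell=\lfloor\sqrt n\rfloor$, Stirling's formula gives
$\omega_\ell\ge(n-\ell)^\ell/(\ell!)^2=\exp(2\sqrt n-O(\log n))$. Therefore
$\log h_{n,n}=-n+2\sqrt n+O(\log n)$. Apply Theorems~\ref{thm:lower}
and~\ref{thm:match}.
\end{proof}

The family used for a full pass has $\Theta(n^{1/4})$ heavy vertices at each
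end, each repeated $\Theta(n^{1/4})$ times.

\section{The optimal coefficient at fixed product length}
\label{sec:fixed}

For fixed $m\ge4$, Liu's family at overlap $1/2$ has ratio
$1+(2m-\binom m2)/n+O_m(n^{-2})$~\cite[Theorem~6.1]{liu}. Among projections,
the term $2m$ can be lowered to $m+1$ and no further.

\begin{theorem}[Sharp first correction]
\label{thm:fixed}
For $4\le m\le n$, every projection family with $D_{n,m}>0$ satisfies
\begin{equation}
 R_{n,m}\ge p_{n,m}\Bigl(1+\frac{m+1}{n-m+1}\Bigr)
 \label{eq:fixedlower}
\end{equation}
in every unitarily invariant norm. For fixed $m\ge4$ and $n\to\infty$,
\[
 \cP_{n,m}=1+\frac{m+1-\binom m2}n+o(1/n).
\]
\end{theorem}

\begin{proof}
The Bhatia--Davis inequality~\cite{bhatia} states that
$2\ui{YXZ}\le\ui{Y^*YX+XZZ^*}$ for all square matrices and every unitarily
invariant norm. Take $Y=P_1P_2$, $X=P_2\cdots P_{m-1}$, and $Z=P_{m-1}P_m$.
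Then
\[
 2\ui{P_1\cdots P_m}\le\ui{P_2P_1P_2\cdots P_{m-1}}
                      +\ui{P_2\cdots P_{m-1}P_mP_{m-1}}.
\]
For $m\ge4$, the words on the right have different reduced patterns, each with
one repeat. Averaging over labels gives $F_{1,1}\ge2a_m$. Also
$F_{1,0}\ge a_m$. The terms $\ell=0,1$ of~\eqref{eq:decomposition} now
give~\eqref{eq:fixedlower}.

For the upper bound, fix $0<\varepsilon\le1/2$. Take $m$ unit vectors indexed
by a path. Give the two end edges inner product $1-\varepsilon$, the other
edges inner product $\varepsilon$, and nonadjacent pairs inner product zero.
Such vectors exist because the proposed Gram matrix is diagonally dominant. Use
their rank-one projections as $Q_1,\ldots,Q_m$ in~\eqref{eq:blocks}. Then
$a_m=(1-\varepsilon)^2\varepsilon^{m-3}$.

Consider a pattern of length $m$ with one repeated pair. As observed
in~\cite{liu}, a pair at distance at least three creates a cycle in the
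transition graph. A pair at distance two creates a vertex of degree three
unless it contains the first or last position. In these cases the product is
zero, so at most $m+1$ patterns remain. Any nonzero block for one of them uses
every edge except one end edge, and has norm at most $a_m/(1-\varepsilon)$.
The terms $\ell\ge2$ in~\eqref{eq:decomposition} are
$O_{m,\varepsilon}(n^{-2})$. Hence
\[
 \cP_{n,m}\le p_{n,m}\Bigl(1+\frac{m+1}{(1-\varepsilon)(n-m+1)}\Bigr)
            +O_{m,\varepsilon}(n^{-2}).
\]
Use $p_{n,m}=1-\binom m2/n+O_m(n^{-2})$, let $n\to\infty$, and then let
$\varepsilon\to0$.
\end{proof}

\section{A critical product length}
\label{sec:critical}

We now determine exactly when holds alone account for the optimal coefficient.

\begin{theorem}[The $n^{2/3}$ threshold]
\label{thm:critical}
Let $1\le m=m(n)\le n$ and $n\to\infty$. Then
\[
 \frac{\cP_{n,m}}{h_{n,m}}\to1
 \qquad\text{if and only if}\qquad\frac{n-m}{n^{2/3}}\to\infty.
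\]
The ratio $\cP_{n,m}/h_{n,m}$ tends to infinity if $n-m=o(n^{2/3})$.
\end{theorem}

\begin{proof}
The condition $(n-m)/n^{2/3}\to\infty$ is equivalent to $\xi\to0$. If it fails,
Theorem~\ref{thm:match} keeps the ratio away from one along a subsequence. If
$n-m=o(n^{2/3})$, then $\xi\to\infty$, and the same theorem gives the last
assertion.

Suppose $\xi\to0$. By Lemma~\ref{lem:holds}, only an upper bound is needed.
Passing to subsequences, we may assume that $m$ is bounded or tends to
infinity. In the first case, identity matrices give $\cP_{n,m}\le1$, while
$h_{n,m}\ge p_{n,m}\to1$.

In the second case, choose $K=1$ and $b=L=\lceil64\mu+m^{1/4}\rceil$. Then
$\Lambda\le e^{2C_0}$ and $L\to\infty$. Since $\lambda/n^{2/3}\to\infty$, we
have $b=o(n^{1/3})$ and $\beta=o(\lambda)$. We also have $b^3=o(m)$. This is
immediate when $m\ge n/2$, and follows from $\mu\le2$ when $m<n/2$. Thus
$\eta=2C_0b^3/m\to0$, and~\eqref{eq:conditions} holds eventually. The bound in
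Theorem~\ref{thm:upper} tends to one.
\end{proof}

\begin{corollary}[A fixed fraction of a pass]
If $m/n\to\alpha\in[0,1)$, then
\[
 \cP_{n,m}=\bigl(e^{\alpha/(1-\alpha)}+o(1)\bigr)\frac{(n)_m}{n^m}.
\]
\end{corollary}

\begin{proof}
Put $\omega_\ell=0$ for $\ell\ge m$. For each $\ell$, the weight $\omega_\ell$
tends to $(\alpha/(1-\alpha))^\ell/\ell!$ and is at most
$(m/(n-m+1))^\ell/\ell!$. Apply dominated convergence
in~\eqref{eq:decomposition}, and then Theorem~\ref{thm:critical}.
\end{proof}

\section{Discussion}

The path construction of~\cite{liu} annihilates every product whose transition
graph has a cycle, but loses a constant factor at every change of label. The
thickened path lets some cycles survive near its ends in exchange for a smaller
loss there. For a full pass, Corollary~\ref{cor:full} shows that no family of
projections, in any dimension or rank, can improve on it except in the constant
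multiplying $n^{1/4}$.

We have not optimized that constant, and we do not prove that
$n^{-1/4}\log(\cP_{n,n}/h_{n,n})$ converges. The examples have dimension
$(N+1)\,n!$ and rely on the operator norm selecting the best block. Our
arguments do not decide whether the same asymptotics can be reached in much
smaller dimension, by the corank-one projections of the classical Kaczmarz
method, or in a fixed Schatten norm. The lower bounds apply in all three
settings.

\begin{thebibliography}{10}

\bibitem{bhatia}
R.~Bhatia and C.~Davis.
More matrix forms of the arithmetic-geometric mean inequality.
\emph{SIAM J. Matrix Anal. Appl.}, 14(1):132--136, 1993.

\bibitem{desa}
C.~De Sa.
Random reshuffling is not always better.
\emph{Advances in Neural Information Processing Systems}, 33, 2020.

\bibitem{duchi}
J.~C. Duchi.
Commentary on ``Toward a noncommutative arithmetic-geometric mean inequality:
conjectures, case-studies, and consequences''.
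\emph{JMLR Workshop and Conference Proceedings}, 23, 2012.

\bibitem{israel}
A.~Israel, F.~Krahmer, and R.~Ward.
An arithmetic--geometric mean inequality for products of three matrices.
\emph{Linear Algebra Appl.}, 488:1--12, 2016.

\bibitem{lai}
Z.~Lai and L.-H. Lim.
Recht--R\'e noncommutative arithmetic-geometric mean conjecture is false.
\emph{Proceedings of Machine Learning Research}, 119:5608--5617, 2020.

\bibitem{liu}
Z.~Liu.
A graph-theoretic approach to matrix AM--GM: counterexamples and sharp
exponential bounds. arXiv:2611.07649, 2026.

\bibitem{recht}
B.~Recht and C.~R\'e.
Toward a noncommutative arithmetic-geometric mean inequality: conjectures,
case-studies, and consequences.
\emph{Proceedings of Machine Learning Research}, 23:11.1--11.24, 2012.

\bibitem{rudin}
W.~Rudin.
\emph{Function Theory in the Unit Ball of $\mathbb C^n$}. Springer, 1980.

\bibitem{shmulyan}
Yu.~L. Shmul'yan.
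Generalized fractional-linear transformations of operator spheres.
\emph{Siberian Math. J.}, 21, 1980.

\bibitem{four}
A rank-one counterexample to a four-matrix operator-norm conjecture.
arXiv:2612.13728, 2026.

\end{thebibliography}
\end{document}
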